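# EXOGENOUS ENOUGH: THE THRESHOLD FOR SUBLINEAR REGRET UNDER BOUNDED ACTION INFLUENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In an almost exogenous Markov decision process, an action of unit size moves the law of the next exogenous state by at most ε. Existing regret bounds for this model contain a term linear in the number of episodes $K$. We determine when that term can be removed without tabulating or modeling the exogenous process. Let $H$ be the horizon, $N$ the number of endogenous state-action pairs, and $\lambda=\varepsilon HN$. Against any finite policy class Π, average regret $\alpha H$ is reached after $(HN)^{O(1+\lambda\log H+\log(1/\alpha))}\ln|\Pi|$ episodes. Conversely, every learner can be made to pay the full first-order penalty for $\exp(\Omega(\min\{\lambda,H\}))$ episodes, even if it knows the reference kernel. Thus λ acts as an effective horizon, and the threshold for polynomial learnability is $\varepsilon\approx1/(HN)$. Below the threshold, the $\varepsilon K$ term can be replaced by one of order $\varepsilon^{k+1}K$, for any $k$, while the statistical term remains of order $\sqrt K$. When $\lambda\le(HN)^{-\gamma}$, the optimal regret exponent is below 1 and lies between $\frac12+\frac1{4\gamma+2}$ and $\frac12+\frac1{4\gamma}$.

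## 1 INTRODUCTION

An inventory manager or a trader usually knows exactly how decisions change the stock or the position. The unknown part of the system is the outside world, whose state may comprise a long history of prices, demands and side information. Exogenous Markov decision processes (Exo-MDPs) assume that this part evolves independently of the decisions (Dietterich et al., 2018; Sinclair et al., 2023). Every policy can then be replayed on every observed trace. Learning the best policy in a class Π costs regret $O(H\sqrt{K\ln|\Pi|})$, however complicated the outside world is. Without exogeneity, the same task can require a number of episodes exponential in $H$ (Krishnamurthy et al., 2016; Jia et al., 2023).

Anonymous (2026) lets actions perturb the exogenous kernel by a bounded amount and asks how large the perturbation can be before the statistical advantage disappears. That paper proves regret $\widetilde O(\sqrt K)+\widetilde O(\varepsilon K)$ for tabular and linear-mixture reference kernels. It also shows that several planners which ignore the perturbation do suffer the linear term.

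These results describe the cost of ignoring the influence, but a learner could instead try to correct for it. If the exogenous space is small, it can learn the whole MDP (Azar et al., 2017). If the space is large, no exogenous state need ever be seen twice, and the perturbation is an arbitrary function of that state. The perturbation then cannot be estimated, even when the reference kernel is known. We therefore ask:

*For which ε can a learner with no model of the exogenous process attain sublinear regret at polynomial cost?*

The answer is governed by $\lambda=\varepsilon a_{\max}HN$, where $a_{\max}$ is the largest action and $N$ counts endogenous state-action pairs. The total influence over an episode is only $\varepsilon a_{\max}H$, so the factor $N$ is invisible in a first-order analysis. Our contributions are as follows.

**Learning below the threshold.** We give an algorithm that splices policies at a few endogenous states and combines the outcomes with signed weights. The weights cancel every effect of the influence up to a chosen order. The sample complexity is exponential in λ, up to logarithmic factors, and does not depend on the exogenous state space (Theorem 1).

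**A matching lower bound for all learners.** Influence of order $1/N$ per step is enough to hide a combination lock in the exogenous process. No learner can then improve on the first-order penalty, beyond a constant factor, for $\exp(\Omega(\min\{\lambda,H\}))$ episodes (Theorem 2). The condition $\varepsilon a_{\max}\le H^{-\gamma_1}N^{-\gamma_2}$ consequently gives polynomial learnability when both exponents exceed 1, and fails to when either is below 1 (Corollary 3).

**Rates below the threshold.** A second algorithm has regret of order $\sqrt K+\varepsilon^{k+1}K$ for any fixed $k$ (Theorem 5). With a second lower bound (Theorem 4), this determines the leading behavior of the optimal regret exponent as the influence becomes small (Corollary 6).

## 2 RELATED WORK

**Learning with exogenous structure.** Sinclair et al. (2023), Wan et al. (2024), Liang et al. (2026) and Maran et al. (2026) assume exact exogeneity. McGregor et al. (2017) use it to stitch stored trajectories together. Liu et al. (2023) allow limited action impact in offline learning, and Anonymous (2026) introduces the online model used here. Both of these obtain an error linear in the impact. Our upper bounds do not subsume those of Anonymous (2026), which are independent of $N$ and compete with all policies. We restrict the comparator and pay for $N$. In return, we remove the linear term and every assumption on the reference kernel.

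**Agnostic learning and small effects.** Importance sampling learns any finite policy class at a cost of $|\mathcal A|^H$ (Kearns et al., 1999). Lower bounds in this setting hide information behind observations that never repeat (Sekhari et al., 2021; Jia et al., 2023), and we use the same device. Tang et al. (2020) and Farias et al. (2023) trade bias for variance through Taylor expansions of policy values. The remainder bound of Farias et al. requires the *entire* transition kernels to be close. That fails here, because different actions can lead to different endogenous states with certainty. Schlisselberg et al. (2026) obtain another kind of effective horizon: regret in tabular MDPs that is exponential only in the number of adversarial stages.

**Error reduction and other tools.** Our cancellation formula is inspired by error reduction for weighted pseudorandom generators. At order $k$, Richardson iteration uses $O(k)$ factors per term but loses a factor of the length per order (Cohen et al., 2021; Pyne & Vadhan, 2021). Dyadic schemes can avoid this loss, with $O(k\log H)$ factors (Chen et al., 2023; Chattopadhyay & Liao, 2023). Lemma 9 uses $O(k)$ factors and loses $O(\log H)$ per order. The records of Section 4 are a causal version of density-restoring partitions (Göös et al., 2017). Both algorithms use exponential weights (Auer et al., 2002). The second adapts the linear estimator of Dani et al. (2007), with a reweighting that resembles robust scatter estimation (Maronna, 1976).

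## 3 SETTING

We use the model of Anonymous (2026). There are $K$ episodes of horizon $H\ge2$, each with $n=H-1$ transitions. The state is $(x,\xi)\in\mathcal X\times\Xi$, and the initial state is fixed. The sets $\mathcal X$ and $\mathcal A\subset\mathbb R$ are finite, with $|\mathcal A|\ge2$. The set Ξ is countable, and no upper bound depends on its size. The dynamics are
$$\xi_{h+1}\sim P_\varepsilon(\cdot\mid\xi_h,x_h,a_h),\qquad x_{h+1}=f_h(x_h,a_h,\xi_{h+1}).$$
The maps $f_h$ and the rewards $r_h(x,a,\xi)\in[0,1]$ are known. So are the feasible action sets $\mathcal A_h(x,\xi)$, which may encode a budget carried in $x$. A feasible action always admits a feasible continuation, and a policy is admissible if it plays only feasible actions.

**Assumption A (Bounded action influence).** *There is a kernel $P_0$ such that $\|P_\varepsilon(\cdot\mid\xi,x,a)-P_0(\cdot\mid\xi)\|_1\le\varepsilon|a|$ for all $(\xi,x,a)$.*

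The learner knows ε but neither kernel. Put
$$a_{\max}=\max_{a\in\mathcal A}|a|,\qquad N=|\mathcal X||\mathcal A|,\qquad \lambda=\varepsilon a_{\max}HN,\qquad \ell=\lceil\log_2H\rceil .$$

**Policies, values, and regret.** The learner is given a finite class Π of at least two deterministic admissible policies, which may depend on the history. Let $V^\pi$ be the value of π under the actual kernel $P_\varepsilon$. The learner may play any feasible actions, and
$$\mathrm{Regret}(K)=K\max_{\pi\in\Pi}V^\pi-\mathbb E[\text{total reward in }K\text{ episodes}].$$
If Π contains an optimal policy, this is the usual expected regret.

An exponent ρ is *attainable* on a class of instances if some learner and constant $C$ satisfy $\mathrm{Regret}(K)\le C(HN\ln|\Pi|)^CK^\rho$ for every instance in the class and every $K$. The learner may know $K$. The class is *tractable* if some $\rho<1$ is attainable.

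**Replay.** Given a trace $\boldsymbol\xi=(\xi_1,\dots,\xi_H)$, the known maps determine the pairs $u^\pi_h=(x^\pi_h,a^\pi_h)$ that π would visit on it. The pair $u^\pi_h$ depends only on $\xi_1,\dots,\xi_h$. Suppressing the trace, write $P_h(u)=P_\varepsilon(\xi_{h+1}\mid\xi_h,u)$ and
$$p_\pi(\boldsymbol\xi)=\prod_{h=1}^nP_h(u_h^\pi),\qquad c_\pi(\boldsymbol\xi)=1-\frac1H\sum_{h=1}^Hr_h(x_h^\pi,a_h^\pi,\xi_h).$$
Then $V^\pi=H(1-\sum_{\boldsymbol\xi}p_\pi c_\pi)$. The learner can compute the cost $c_\pi\in[0,1]$ but not the probability $p_\pi$.

Finally, let $\tau_k(y)=\sum_{j>k}y^j/j!$. Comparing terms gives
$$\tau_k(y)\le v^ke^{y/v}\quad(0<v\le1),\qquad \tau_k(y)\le\frac{2y^{k+1}}{(k+1)!}\quad(y\le1).\tag{1}$$

## 4 NEAR-EXOGENOUS LEARNING BY SPLICING

A *bridge* for π over an interval of stages is a path that shares π's first state and action on the interval and ends in the same endogenous state. Bridging each stage separately reproduces π exactly, but this is full importance sampling. One long bridge is cheap, but it has first-order bias. We use a signed combination of paths, each made of at most $6k$ bridges.

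Lemma 9 supplies the coefficients $\kappa(\mathcal P)$ of this combination. They are indexed by partitions $\mathcal P$ of $[n]$ into at most $6k$ intervals and depend only on $n$ and $k$. Let $Z=\sum_{\mathcal P}|\kappa(\mathcal P)|$.

**Records.** Bridges will be drawn from a distribution $q$ on Π with full support. A policy may visit several pairs that are rare under $q$, so we keep track of such visits. For a given trace and $W\subseteq[H]$, let
$$q_\pi[W]=q\{\pi':u_j^{\pi'}=u_j^\pi\text{ for all }j\in W\}.$$
Set $L=4H^4N^2$ and $W_0(\pi)=\emptyset$. Breaking ties in a fixed order, define
$$W_h(\pi)\in\arg\min\big\{L^{|W|}q_\pi[W]:\ W_{h-1}(\pi)\subseteq W\subseteq[h]\big\}.\tag{2}$$
The set $W_h(\pi)$ depends only on $\xi_1,\dots,\xi_h$. The *record* $\mathrm{rec}(\pi)$ consists of $W_1(\pi),\dots,W_H(\pi)$ and the pairs $(u^\pi_j)_{j\in W_H(\pi)}$. Let $\mu(\pi)$ be the $q$-mass of the policies whose record equals that of π. Call π *covered* on the trace if $\mu(\pi)\ge\mu_0:=\alpha^2e^{-2\lambda}$, where $\alpha\in(0,1)$ is an accuracy parameter.

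For an interval $I=\{s,\dots,t-1\}\subseteq[n]$, define
$$C_I(\pi)=\{\pi':u^{\pi'}_j=u^\pi_j\text{ for }j\in W_s(\pi),\ x_s^{\pi'}=x_s^\pi\},$$
$$E_I(\pi)=\{\pi'\in C_I(\pi):a_s^{\pi'}=a_s^\pi,\ x_t^{\pi'}=x_t^\pi\},\qquad \chi_I(\pi)=\frac{q(E_I(\pi))}{q(C_I(\pi))}.$$
Both sets contain π, and every member of $E_I(\pi)$ is a bridge for π over $I$.

**Algorithm.** Exo-Splice starts from the uniform $q$. With probability $1-\alpha$, it plays a policy drawn from $q$ and sets $w\equiv0$. Otherwise it plays a *spliced episode*:

1. Draw $\mathcal P$ with probability $|\kappa(\mathcal P)|/Z$, and draw a guide $\pi_0\sim q$.
2. At the first stage $s$ of each $I\in\mathcal P$, draw $\pi_I$ from $q$ conditioned on two requirements. Its replay must agree with that of $\pi_0$ on $W_s(\pi_0)$, and $x_s^{\pi_I}$ must equal the actual state $x_s$. Play $a_h^{\pi_I}$ for $h\in I$.
3. At stage $H$, play any feasible action. For each π, set
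$$w(\pi)=\frac{Z\,\mathrm{sign}\,\kappa(\mathcal P)}{\alpha}\;\mathbf 1\{\pi\text{ covered}\}\;\frac{\mathbf 1\{\mathrm{rec}(\pi_0)=\mathrm{rec}(\pi)\}}{\mu(\pi)}\prod_{I\in\mathcal P}\frac{\mathbf 1\{\pi_I\in E_I(\pi)\}}{\chi_I(\pi)}.\tag{3}$$

If no policy meets the requirements in step 2, the episode is finished with arbitrary feasible actions and $w\equiv0$. Step 2 uses only the trace seen so far. The actual state follows the replay of $\pi_I$ throughout $I$, so every action is feasible.

After each episode, the algorithm updates
$$q(\pi)\ \propto\ q(\pi)\exp\big(-\nu\,w(\pi)\,c_\pi(\boldsymbol\xi)\big),\tag{4}$$
with the step size ν given in Appendix B.3.

**Theorem 1 (Regret of Exo-Splice).** *Under Assumption A, for every integer $k\ge1$ and every $\alpha\in(0,1)$,*
$$\mathrm{Regret}(K)\le HK\big(4\alpha+2\tau_k(16\ell\lambda)\big)+He^{5\lambda}\alpha^{-6}(2HN)^{52k}\ln|\Pi| .$$

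Take $k=\lceil44\ell\lambda+\ln(1/\alpha)\rceil$. Then Eq. (1) with $v=1/e$ gives $\tau_k(16\ell\lambda)\le\alpha$. Hence $\mathrm{Regret}(K)\le7\alpha HK$ as soon as
$$K\ \ge\ e^{5\lambda}\alpha^{-7}(2HN)^{52k}\ln|\Pi|\ =\ (HN)^{O(1+\lambda\log H+\log(1/\alpha))}\ln|\Pi| .\tag{5}$$
The accuracy α may be arbitrarily small compared with ε.

*Proof sketch.* Appendices A and B give the full argument. On a fixed trace, the probability of any path expands in the per-stage gaps $\max_uP_h(u)-\min_uP_h(u)$. Summed over traces, the terms of order $j$ have mass at most $\lambda^j/j!$. The coefficients κ reproduce every term of $p_\pi$ of order at most $k$, and their error at order $j>k$ is at most $(16\ell)^j$ times that mass. The records keep the weights bounded for all but a small $q$-fraction of policies. The remaining policies are assigned zero cost, which can only favor the comparator.

## 5 LOWER BOUNDS

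The bounds in this section hold for every randomized, adaptive learner. The instances have $\mathcal A=\{-1,1\}$, finite Ξ, no binding action constraint and $\ln|\Pi|\le H$.

**A lock that uses little influence.** Let $x$ lie in a cyclic group, and let one of the two actions add a random exogenous shift to it. The environment has a secret schedule, and it offers a prize only if the learner ends where that schedule would have ended. A learner that deviates can still arrive there by chance, and such accidents would soon reveal the secret.

The environment therefore cancels the prize, without any visible sign, whenever a deviation lands on the secret path. Whatever the learner does, such a landing has probability at most $1/|\mathcal X|$ per step. The cancellation thus needs only $O(1/N)$ influence, and it removes all of the accidental information.

**Theorem 2 (First-order loss for every learner).** *Let $H\ge3$, let $N\ge4$ be even, let $0<\varepsilon\le1$, and put $\lambda=\varepsilon HN$. For every $K\le\frac16\exp(\min\{\lambda,H\}/40)$ and every learner, there is an instance satisfying Assumption A on which*
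$$\mathrm{Regret}(K)\ge\frac{\min\{1,\varepsilon H\}\,HK}{300}.$$
*This holds even if the learner knows $P_0$, and Π contains an optimal policy.*

By Lemma 7 of Anonymous (2026), the value of any policy on these instances differs by at most $\varepsilon H^2/2$ between $P_0$ and $P_\varepsilon$. Planning in $P_0$ therefore has regret at most $\min\{1,\varepsilon H\}HK$. So for exponentially many episodes, no learner beats ignoring the influence by more than a constant factor. A known $P_0$ is a one-dimensional linear mixture, so the conclusion also covers the linear-mixture setting of that paper.

**Corollary 3 (Effective horizon and threshold).**

*(a) Fix $H,N,\varepsilon$ as in Theorem 2 with $1\le\lambda\le H$. Consider all instances with these parameters, $a_{\max}=1$ and $\ln|\Pi|\le H$. Let $K^\star$ be the least positive integer such that, for every $K\ge K^\star$, some learner has regret at most $\min\{1,\varepsilon H\}HK/600$ on all of them. Then, for an absolute constant $C$,*
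$$\frac{\lambda}{40}-\ln6\ \le\ \ln K^\star\ \le\ C\lambda\ln^2(HN).$$

*(b) Let $\gamma_1,\gamma_2\ge0$. The class of instances with $\varepsilon a_{\max}\le H^{-\gamma_1}N^{-\gamma_2}$ is tractable if $\min\{\gamma_1,\gamma_2\}>1$. It is not tractable if $\min\{\gamma_1,\gamma_2\}<1$.*

In particular, no bound of the form $\varepsilon a_{\max}\le H^{-\gamma_1}$ gives tractability by itself, however large $\gamma_1$ is.

**The cost of each order.** Below the threshold, removing the bias of order $k$ still costs about $H^k$ times the usual number of episodes.

**Theorem 4.** *Let $m=\lfloor H/3\rfloor$ and $0<\varepsilon\le1$, and let $k$ satisfy $D:=\binom mk\ge25$. Put $G=D(\varepsilon/2)^k(1-\varepsilon/2)^{m-k}$. For every $K\le D/G^2$ and every learner, there is an instance with $N=2$ satisfying Assumption A on which $\mathrm{Regret}(K)\ge mGK/10$.*

## 6 NEAR-EXOGENOUS LEARNING BY REGRESSION

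Spliced episodes may earn no reward. Further below the threshold they can be avoided, and the statistical term returns to order $\sqrt K$.

**Reweighted regression.** Fix $k\ge0$. On a given trace, let $\phi_\pi$ be the vector of indicators $\mathbf 1\{(u^\pi_h)_{h\in T}=u_T\}$, indexed by $T\subseteq[n]$ with $|T|\le k$ and by $u_T\in(\mathcal X\times\mathcal A)^T$. Its dimension is $d\le(1+nN)^k\le(HN)^k$.

Exo-Regress plays $\pi'\sim q$ in every episode and applies Eq. (4) with weights of the form
$$w(\pi)=s(\pi')\,\phi_\pi^\top\Sigma^{-1}\phi_{\pi'},\qquad\Sigma=\beta I+\sum_{\pi''}q(\pi'')s(\pi'')\phi_{\pi''}\phi_{\pi''}^\top.\tag{6}$$
The regression is across policies replayed on a single trace, so no exogenous state needs to recur. Appendix D specifies the ridge β and the reweighting $s$.

**Theorem 5 (Regret of Exo-Regress).** *Under Assumption A with $\lambda\le1$, for every integer $k\ge0$ and an absolute constant $C$,*
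$$\mathrm{Regret}(K)\le C\,H\,(HN)^{k/2}\left(\sqrt{K\ln|\Pi|}\,\ln(2K)+\frac{\lambda^{k+1}K}{(k+1)!}\right).$$

The shape $\sqrt K+\varepsilon K$ is the case $k=0$. Each further factor $\sqrt{HN}$ buys one more power of λ.

**Corollary 6 (The regret exponent).** *For $\gamma>0$, let $\rho(\gamma)$ be the infimum of the exponents attainable on the class $\lambda\le(HN)^{-\gamma}$. Then*
$$\frac12+\frac1{4\gamma+2}\ \le\ \rho(\gamma)\ \le\ \min\Big\{\frac12+\frac1{4\gamma},\ 1-\frac{\gamma}{7\gamma+208}\Big\}.$$
*Hence $1-\rho(\gamma)=\Theta(\gamma)$ as $\gamma\to0$, and $\rho(\gamma)-\frac12\sim\frac1{4\gamma}$ as $\gamma\to\infty$.*

## 7 CONCLUSION AND LIMITATIONS

With an arbitrary exogenous process, the linear penalty for action influence can be removed at polynomial cost when the per-step influence is polynomially below $1/(HN)$. In the worst case it cannot be removed when the influence is polynomially above that level.

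The guarantees are in expectation. The algorithms enumerate Π, and the constants in Theorem 1 are far from practical. The lower bounds use two actions, so it remains open whether $|\mathcal X|$ can replace $N$ in λ for large action sets. It is also open whether a trajectory budget can replace $a_{\max}H$. We have not settled the logarithmic factors in Corollary 3(a), the boundary of Corollary 3(b), or the exact value of $\rho(\gamma)$.

## A COMMON TOOLS

### A.1 The envelope

On a given trace, let $\underline p_h=\min_uP_h(u)$ and $\delta_h=\max_uP_h(u)-\underline p_h$. For $T\subseteq[n]$, put
$$e_T=\prod_{h\in T}\delta_h\prod_{h\in[n]\setminus T}\underline p_h,\qquad\bar p=\sum_Te_T=\prod_{h=1}^n\max_uP_h(u).$$

**Lemma 7 (Envelope).** *For every $j$, $\sum_{\boldsymbol\xi}\sum_{|T|=j}e_T\le\lambda^j/j!$. In particular, $\sum_{\boldsymbol\xi}\bar p\le e^\lambda$.*

*Proof.* We have $\delta_h\le\sum_u|P_h(u)-P_0(\xi_{h+1}\mid\xi_h)|$. So for every $\xi_h$,
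$$\sum_{\xi_{h+1}}\delta_h\le N\varepsilon a_{\max}=\lambda/H,\qquad \sum_{\xi_{h+1}}\underline p_h\le1 .$$
Summing over $\xi_H,\dots,\xi_2$ in that order gives $\sum_{\boldsymbol\xi}e_T\le(\lambda/H)^{|T|}$. There are at most $H^j/j!$ sets of size $j$. □

### A.2 Exponential weights

**Lemma 8.** *Suppose that for every $q$ with full support we are given a way to play an episode, a set of covered policies for each trace, and computable weights $w(\pi)$ that vanish when π is not covered on the observed trace. Assume:*

1. *On every trace, the uncovered policies have $q$-mass at most $\eta_1$.*
2. *For every π, $\sum_{\boldsymbol\xi:\,\pi\text{ covered}}\big|\mathbb E[w(\pi)\mathbf 1\{\text{trace}=\boldsymbol\xi\}]-p_\pi(\boldsymbol\xi)\big|\le\eta_2$.*
3. *The expected reward of the episode is at least $\sum_\pi q(\pi)V^\pi-\eta_3H$.*
4. *$|w(\pi)|\le B$ for every π, and $\sum_\pi q(\pi)\mathbb E[w(\pi)^2]\le B_2$.*

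*Then Eq. (4), started from the uniform distribution with $0<\nu\le1/B$, satisfies*
$$\mathrm{Regret}(K)\le H\Big(\frac{\ln|\Pi|}{\nu}+\big(\nu B_2+e^\lambda\eta_1+2\eta_2+\eta_3\big)K\Big).$$

*Proof.* In episode $j$, let $q_j$ be the current distribution and $\hat c_j(\pi)=w(\pi)c_\pi(\boldsymbol\xi)$. Since $e^{-y}\le1-y+y^2$ for $|y|\le1$,
$$\ln\sum_\pi q_j(\pi)e^{-\nu\hat c_j(\pi)}\le-\nu\langle q_j,\hat c_j\rangle+\nu^2\langle q_j,\hat c_j^2\rangle .$$
The left sides sum to $\ln\big(|\Pi|^{-1}\sum_\pi e^{-\nu\sum_j\hat c_j(\pi)}\big)$. Keeping only the term of a best policy $\pi^\star$ gives
$$\sum_j\big(\langle q_j,\hat c_j\rangle-\hat c_j(\pi^\star)\big)\le\frac{\ln|\Pi|}\nu+\nu\sum_j\langle q_j,\hat c_j^2\rangle .$$

Let $\bar c(\pi)=1-V^\pi/H$, and condition on the preceding episodes. Since $c_\pi\in[0,1]$, condition 2 gives $\mathbb E\hat c_j(\pi^\star)\le\bar c(\pi^\star)+\eta_2$. Conditions 1 and 2, the inequality $p_\pi\le\bar p$ and Lemma 7 give
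$$\mathbb E\langle q_j,\hat c_j\rangle\ge\langle q_j,\bar c\rangle-\eta_2-e^\lambda\eta_1 .$$
Take expectations and apply conditions 3 and 4. □

## B PROOFS FOR THE SPLICING ALGORITHM

### B.1 Cancellation with few bridges

**Lemma 9 (Cancellation).** *For each $k\ge1$, there are coefficients $\kappa(\mathcal P)$ on the partitions of $[n]$ into at most $6k$ intervals, with $1\le Z\le2(32H^2)^k$, that have the following property. Let $\underline p_h,\delta_h\ge0$. For each interval $I$, let*
$$b_I=\mathbb E\prod_{h\in I}(\underline p_h+\delta_hY_{I,h}),$$
*where the $Y_{I,h}\in[0,1]$ are arbitrary random variables. Then*
$$\Big|\sum_{\mathcal P}\kappa(\mathcal P)\prod_{I\in\mathcal P}b_I-\prod_{h=1}^nb_{\{h\}}\Big|\le\sum_{|T|>k}(16\ell)^{|T|}e_T.\tag{7}$$

*Proof.* We first treat the $b_I$ as commuting indeterminates, with $b_\emptyset=1$. Write $t_S=\prod_{h\in S}b_{\{h\}}$.

An interval $J$ with $|J|\ge2$ has a left half $J'$ and a right half $J''$, of sizes $\lfloor|J|/2\rfloor$ and $\lceil|J|/2\rceil$. Let $\mathcal T(I)$ be the set of intervals of length at least 2 obtained from $I$ by repeated halving, including $I$ itself. It has fewer than $H$ members, and each point lies in at most ℓ of them. For $J\subseteq I$, let $I_J^-$ and $I_J^+$ be the parts of $I$ to the left and to the right of $J$.

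Put $\Delta_J=b_{J'}b_{J''}-b_J$. Define polynomials in a further variable $z$ by $U_I=b_I+R_I$, where $R_I=0$ for $|I|\le1$ and otherwise
$$R_I=\sum_{J\in\mathcal T(I)}U_{I_J^-}\,\big(z\Delta_J-R_{J'}R_{J''}\big)\,U_{I_J^+}.\tag{8}$$
Every $U$ and $R$ on the right is indexed by an interval shorter than $I$. The definition is therefore valid, and each step below is an induction on length.

*Step 1: $U_I=t_I$ at $z=1$.* Let $E_J=t_J-b_J$. By induction, $R_{J'}=E_{J'}$ and $R_{J''}=E_{J''}$ at $z=1$. Substituting $b=t-E$ gives
$$\Delta_J-E_{J'}E_{J''}=E_J-E_{J'}t_{J''}-t_{J'}E_{J''}.$$
The summand of Eq. (8) is thus $g(J)-g(J')-g(J'')$, where $g(J)=E_Jt_{I\setminus J}$. Since $g$ vanishes on singletons, the sum telescopes to $g(I)=E_I$.

*Step 2: the number of intervals.* The polynomial $R_I$ has no term of degree 0 in $z$. We claim that its coefficient of $z^i$ is a linear combination of products $\prod_{J\in\mathcal P}b_J$ over partitions $\mathcal P$ of $I$ into at most $6i-2$ intervals. For $U_I$ this gives at most $6i+1$ intervals, including when $i=0$.

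In Eq. (8), a term of degree $i$ that contains $z\Delta_J$ has at most $6(i-1)+1+1+2$ intervals. A term that contains $R_{J'}R_{J''}$ has at most $6i+1+1-2-2$. Both counts equal $6i-2$, which proves the claim. We define κ by
$$\sum_{\mathcal P}\kappa(\mathcal P)\prod_{I\in\mathcal P}b_I=\sum_{i=0}^k[z^i]U_{[n]} .$$

*Step 3: the size of the coefficients.* Let $\|Q\|$ be the sum of the absolute coefficients of $Q$, where a monomial of degree $i$ in $z$ has weight $(32H^2)^{-i}$. This norm is submultiplicative. If $\|R_J\|\le1/(4H)$ for all shorter intervals, then
$$\|R_I\|\le H\Big(1+\frac1{4H}\Big)^2\Big(\frac2{32H^2}+\frac1{16H^2}\Big)\le\frac1{4H}.$$
Hence $\|U_{[n]}\|\le2$, and so $Z\le2(32H^2)^k$.

*Step 4: expansion in the gaps.* Introduce indeterminates $y_h$, write $y_T=\prod_{h\in T}y_h$, and substitute
$$b_I\mapsto\tilde b_I=\mathbb E\prod_{h\in I}(1+y_hY_{I,h}).$$
The polynomial $\tilde b_I$ is multilinear, with constant term 1 and all coefficients in $[0,1]$. After the substitution, $R_I$ and $U_I$ are multilinear in $(y_h)_{h\in I}$. For such a polynomial $Q$, let $|Q|_T=\sum_i|[z^iy_T]Q|$. This quantity is submultiplicative over factors on disjoint intervals, with $T$ split among them.

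We have $|\Delta_J|_\emptyset=0$. Also $|\Delta_J|_T\le1$, because each coefficient of $\Delta_J$ is a difference of two numbers in $[0,1]$. By Eq. (8) and induction,
$$\text{every monomial }z^iy_T\text{ of }R_I\text{ satisfies }1\le i\le|T|.\tag{9}$$

Fix $r$, and let $a_j$ be the maximum of $|R_I|_T$ over $|I|<r$ and $|T|=j$. Put
$$A(v)=\sum_{j\ge1}a_jv^j,\qquad F(v)=\frac1{1-v}+A(v).$$
For $|I|<r$, the coefficient of $v^{|T|}$ in $F$ bounds $|U_I|_T$. We show by induction on $r$ that $A(1/(16\ell))\le1/4$. This is trivial for $r\le2$. Take $|I|\le r$ and $T\subseteq I$, and bound the two kinds of terms in Eq. (8) separately.

- A term with $\Delta_J$ contributes only if $J$ meets $T$. Group these terms by the numbers $(i_1,i_2,i_3)$ of points of $T$ in $I_J^-$, $J$ and $I_J^+$, where $i_2\ge1$. Every $J$ in a group contains the $(i_1+1)$-th point of $T$. So a group has at most ℓ members.
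- A term with $R_{J'}R_{J''}$ contributes only if both halves meet $T$. Group these terms by the numbers $(i_1,i_2,i_3,i_4)$ of points in $I_J^-$, $J'$, $J''$ and $I_J^+$. The halves of $J$ separate the $(i_1+i_2)$-th point of $T$ from the next one, and only one member of $\mathcal T(I)$ does so. So a group has at most one member.

Therefore $|R_I|_T$ is at most the coefficient of $v^{|T|}$ in
$$F(v)^2\Big(\frac{\ell v}{1-v}+A(v)^2\Big).$$
At $v=1/(16\ell)$, this series is at most $(\frac{16}{15}+\frac14)^2(\frac1{15}+\frac1{16})<\frac14$. This completes the induction and gives
$$|R_{[n]}|_T\le(16\ell)^{|T|}.\tag{10}$$

*Step 5: conclusion.* By Step 1, the expression inside the absolute value in Eq. (7) equals $-\sum_{i>k}[z^i]R_{[n]}$. For every partition $\mathcal P$ of $[n]$, the numerical values of the $b_I$ satisfy
$$\prod_{I\in\mathcal P}b_I=\sum_Te_T\,[y_T]\prod_{I\in\mathcal P}\tilde b_I .$$
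By Eq. (9), the sets with $|T|\le k$ contribute nothing to the expression. By Eq. (10), each other set contributes at most $(16\ell)^{|T|}e_T$ in absolute value. This proves Eq. (7). Taking $\underline p_h=1$ and $\delta_h=0$ shows that $\sum_{\mathcal P}\kappa(\mathcal P)=1$, so $Z\ge1$. □

### B.2 Records and the bridge identity

**Lemma 10 (Records).** *On every trace, the uncovered policies have $q$-mass at most $2\sqrt{\mu_0}$. If π is covered and $\mathcal P$ partitions $[n]$ into at most $6k$ intervals, then $\prod_{I\in\mathcal P}\chi_I(\pi)\ge L^{-12k}\mu_0$.*

*Proof.* The set $W_{h-1}$ is a candidate in Eq. (2). So $L^{|W_h|}q_\pi[W_h]$ is nonincreasing in $h$, and it starts at 1. Hence $\mu(\pi)\le q_\pi[W_H]\le L^{-|W_H|}$.

A record with $|W_H|=j$ is specified by giving, for each element of $W_H$, its stage, the stage at which it entered, and its pair. There are at most $(H^2N)^j$ such records. A record of mass $\mu<\mu_0$ satisfies $\mu\le\sqrt{\mu_0\mu}$. The uncovered mass is therefore at most
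$$\sqrt{\mu_0}\sum_{j\ge0}(H^2N)^jL^{-j/2}=2\sqrt{\mu_0}.$$

Now let $I=\{s,\dots,t-1\}$. Since $W_s\subseteq W_t$, we have $q(E_I(\pi))\ge q_\pi[W_t\cup\{s,t\}]$. The set $W_t\cup\{s,t\}$ is a candidate in Eq. (2) at stage $t$, so this is at least $L^{-2}q_\pi[W_t]$. Also $q(C_I(\pi))\le q_\pi[W_s]$. Thus
$$\chi_I(\pi)\ge L^{-2}\,\frac{q_\pi[W_t]}{q_\pi[W_s]} .$$
The product over $\mathcal P$ telescopes to at least $L^{-12k}q_\pi[W_H]\ge L^{-12k}\mu_0$. □

**Lemma 11 (Bridge identity).** *Fix a trace on which π is covered, and let*
$$b_I=\mathbb E_{\pi'\sim q(\cdot\mid E_I(\pi))}\prod_{h\in I}P_h(u_h^{\pi'}).$$
*Then $b_{\{h\}}=P_h(u_h^\pi)$, and*
$$\mathbb E[w(\pi)\mathbf 1\{\text{trace}=\boldsymbol\xi\}]=\sum_{\mathcal P}\kappa(\mathcal P)\prod_{I\in\mathcal P}b_I,\qquad\mathbb E[|w(\pi)|\mathbf 1\{\text{trace}=\boldsymbol\xi\}]\le Z\bar p .$$

*Proof.* Every $\pi'\in E_{\{h\}}(\pi)$ has $u_h^{\pi'}=u_h^\pi$, which gives the first claim.

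Fix $\mathcal P$, a guide with $\mathrm{rec}(\pi_0)=\mathrm{rec}(\pi)$, and policies $\pi_I\in E_I(\pi)$. Only outcomes of this form give $w(\pi)\ne0$. Along such an outcome, the actual state at the start $s$ of each interval is $x_s^\pi$. This holds at $s=1$, and it passes from one interval to the next by the definition of $E_I(\pi)$. Because the records agree, the set on which step 2 conditions is then exactly $C_I(\pi)$.

By the chain rule, the probability of this outcome together with the trace is
$$\alpha\,\frac{|\kappa(\mathcal P)|}{Z}\,q(\pi_0)\prod_{I\in\mathcal P}\Big(\frac{q(\pi_I)}{q(C_I(\pi))}\prod_{h\in I}P_h(u_h^{\pi_I})\Big).$$
Multiply by Eq. (3) and sum. The sum over $\pi_0$ cancels $\mu(\pi)$, and the sum over each $\pi_I$ gives $b_I$. For $|w(\pi)|$, the same calculation applies with $|\kappa|$ in place of κ, and $\prod_{I\in\mathcal P}b_I\le\bar p$. □

### B.3 Proof of Theorem 1

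We verify the conditions of Lemma 8.

1. By Lemma 10, we may take $\eta_1=2\alpha e^{-\lambda}$.
2. Each $P_h(u)$ lies in $[\underline p_h,\underline p_h+\delta_h]$, so the $b_I$ of Lemma 11 have the form required by Lemma 9. Moreover $\prod_hb_{\{h\}}=p_\pi$. Summing Eq. (7) over traces with Lemma 7 gives $\eta_2=\tau_k(16\ell\lambda)$.
3. Spliced episodes have probability α, so $\eta_3=\alpha$.
4. By Eq. (3) and Lemma 10, $|w(\pi)|\le B:=ZL^{12k}/(\alpha\mu_0^2)$. By Lemmas 11 and 7, $\mathbb E|w(\pi)|\le Ze^\lambda$. So we may take $B_2=BZe^\lambda$.

Choose $\nu=\alpha/B_2$, which is at most $1/B$. The coefficient of $HK$ in Lemma 8 is then $4\alpha+2\tau_k(16\ell\lambda)$. Finally,
$$\frac1\nu=\frac{Z^2L^{12k}e^{5\lambda}}{\alpha^6},\qquad Z^2L^{12k}\le4\cdot2^{34k}H^{52k}N^{24k}\le(2HN)^{52k}.\qquad\square$$

## C PROOFS FOR THE LOWER BOUNDS

In both constructions, $m=\lfloor H/3\rfloor\ge H/5$. The exogenous state is the list of symbols generated so far in the episode, so the kernels are Markov and shared across stages. For each $\theta\in\{-1,1\}^m$, the class Π contains the policy that plays $\theta_h$ at stages $h\le m$ and 1 afterwards. A *transcript* is the list of all states and actions in the $K$ episodes. We bound the regret averaged over a random instance, which bounds it for some instance.

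### C.1 Proof of Theorem 2

*The known part.* Let $S=N/2$, $\mathcal X=\mathbb Z_S$, $x_1=0$ and $\omega=\min\{1,\varepsilon S/2\}$. Let $M=6(Km)^2$.

At a transition $h\le m$, the new symbol is $(o_h,g_h,l_h,\zeta_h)$. Under $P_0$ its entries are independent:

- the gate $o_h$ is Bernoulli(ω);
- the shift $g_h$ is uniform on $\mathbb Z_S$;
- the label $l_h$ is uniform on $[M]$;
- the tag $\zeta_h$ is uniform on $[3m]$.

The endogenous update is $x_{h+1}=x_h+o_hg_h\mathbf 1\{a_h=1\}$ for $h\le m$, and $x$ is constant afterwards. At transitions $m<h\le2m$, the symbol is a bit $y_h$, equal to 0 under $P_0$. Later symbols are blank. The reward at stages $2m+1,\dots,3m$ is 1 if some $y_h=1$. All other rewards are 0.

*The unknown part.* An instance is given by a schedule θ and a key $\sigma:[M]\to[3m]$. We draw them uniformly and independently. The replay $x_h^\theta$ is a function of $\xi_h$. Call a step $h\le m$ a *merge* if
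$$o_h=1,\qquad a_h\ne\theta_h,\qquad x_{h+1}=x_{h+1}^\theta,$$
and call it *marked* if $\zeta_h=\sigma(l_h)$. The kernel $P_\varepsilon$ differs from $P_0$ in two ways.

- For $h\le m$, the entries $(o_h,g_h,l_h)$ are drawn as before. If the step is a merge, then $\zeta_h=\sigma(l_h)$. Otherwise $\zeta_h$ is uniform.
- For $m<h\le2m$, if $x_h=x_h^\theta$ and no step is marked, then $y_h=1$ with probability $\varepsilon/2$. Otherwise $y_h=0$.

Given any $(\xi_h,x_h,a_h)$, a merge requires $o_h=1$ and one particular value of $g_h$. The first change therefore has $\ell_1$ size at most $2\omega/S\le\varepsilon$. The second has size at most ε. So Assumption A holds.

*Values.* Say that an episode *passes* if $a_h=\theta_h$ whenever $o_h=1$. Suppose an episode does not pass, and let $h$ be its last step with $o_h=1$ and $a_h\ne\theta_h$. After that step, $x-x^\theta$ stays constant. Either this constant is nonzero, or step $h$ is a merge and hence is marked. In both cases the episode earns nothing.

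Let $v=m(1-(1-\varepsilon/2)^m)$. Given its first $m$ transitions, an episode has expected reward at most $v$, and it earns nothing if a step is marked. Under any policy, each step is marked with conditional probability at least $1/(3m)$. The policy θ attains equality and stays on its own replay. So θ is optimal among all policies, and
$$V^\theta=\Big(1-\frac1{3m}\Big)^mv\ge\frac{2v}3 .$$

*The learner rarely passes.* Given θ, call a transcript *quiet* if all its labels are distinct, no episode passes, and every $y_h$ is 0. For a quiet transcript $\mathsf t$,
$$\mathbb P_{\theta,\sigma}(\mathsf t)=\mathbb P_0(\mathsf t)\prod_{\text{merges}}3m\,\mathbf 1\{\zeta_h=\sigma(l_h)\}.$$
Indeed, the learner's factors are the same under both laws. When all the indicators equal 1, the argument above shows that each $y_h=0$ has conditional probability 1.

The labels are distinct, so the product has mean 1 over σ. Averaged over the instance, the probability of a quiet transcript is therefore the same as under $P_0$.

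Under $P_0$ the transcript is independent of θ. A given episode then passes with probability $\mathbb E\,2^{-\sum_ho_h}=(1-\omega/2)^m$. Since $\omega m/2\ge\min\{\lambda,H\}/40$, the average probability that the transcript is not quiet is at most
$$\frac{(Km)^2}M+Ke^{-\omega m/2}\le\frac13 .$$

Each episode thus has average expected reward at most $v/3$, and the average regret is at least $Kv/3$. Finally,
$$v\ge\frac m2\min\Big\{1,\frac{\varepsilon m}2\Big\}\ge\frac{H\min\{1,\varepsilon H\}}{100}.\qquad\square$$

### C.2 Proof of Theorem 4

*Construction.* Let $\mathcal X$ be a single point, and choose $M\ge40(Km)^2/G$. Draw θ and a key $\sigma:[M]\to\mathbb Z_3$ uniformly and independently.

At a transition $h\le m$, the symbol is $(l_h,\zeta_h)$. The label $l_h$ is uniform on $[M]$, and $\zeta_h=\sigma(l_h)+z_h\bmod3$. Under $P_0$, $z_h=0$. Under $P_\varepsilon$, $z_h=a_h\theta_h$ with probability $\varepsilon/2$, and $z_h=0$ otherwise. Given σ, each $z_h\in\{-1,0,1\}$ is a function of the symbol.

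At transition $m+1$, both kernels emit a bit $y$ with mean $\frac12+\frac14\Phi$. Here Φ is the product of the nonzero $z_h$ if there are exactly $k$ of them, and is 0 otherwise. Later symbols are blank. The reward is $y$ at stages $m+2,\dots,2m+1$ and 0 elsewhere. Assumption A holds, and $V^\theta=m(\frac12+\frac G4)$.

*Removing the key.* Let $\mathbb Q_\theta$ be the transcript law in an idealized model. In that model the symbols $(l_h,\zeta_h)$ are independent and uniform, and $y$ has mean $\frac12+\frac14F_\theta(a)$, where
$$F_\theta(a)=\frac GD\sum_{T\subseteq[m],\,|T|=k}\ \prod_{h\in T}a_h\theta_h .$$
For a transcript with distinct labels, averaging over σ amounts to summing over all the $z_h$, with a factor $1/3$ for each. The result is its probability under $\mathbb Q_\theta$. So the averaged true law is within total variation $(Km)^2/M\le G/40$ of $\mathbb Q_\theta$. The expected total rewards differ by at most $mKG/40$.

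*The idealized model.* Let $\mathbb Q_0$ be the same law with a fair bit $y$. We have $|F_\theta|\le G\le1$. By orthogonality, $\mathbb E_\theta F_\theta(a)^2=G^2/D$ for every $a$. For $|F|\le1$,
$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac12)\,\|\,\mathrm{Ber}(\tfrac12+\tfrac F4)\big)=-\tfrac12\ln(1-F^2/4)\le F^2/6 .$$
The chain rule gives $\mathbb E_\theta\mathrm{KL}(\mathbb Q_0\|\mathbb Q_\theta)\le KG^2/(6D)\le1/6$. By the inequalities of Pinsker and Jensen, the average total variation between $\mathbb Q_0$ and $\mathbb Q_\theta$ is below $0.3$.

For the actions $a$ of any one episode, it follows that
$$\mathbb E_\theta\mathbb E_{\mathbb Q_\theta}F_\theta(a)\le\mathbb E_\theta\mathbb E_{\mathbb Q_0}|F_\theta(a)|+0.3\,G\le\frac G{\sqrt D}+0.3\,G\le\frac G2 .$$
The average regret is thus at least $mGK/8-mGK/40=mGK/10$. □

## D PROOFS FOR THE REGRESSION ALGORITHM

**Lemma 12 (Reweighting).** *Fix $q$, vectors $\phi_\pi\in\mathbb R^d$, and numbers $\beta>0$ and $R\ge1$. There is $s:\Pi\to[0,R]$ with the following properties. Define Σ by Eq. (6), and put*
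$$v(\pi)=\phi_\pi^\top\Sigma^{-1}\phi_\pi,\qquad w(\pi,\pi')=s(\pi')\phi_\pi^\top\Sigma^{-1}\phi_{\pi'} .$$
*Then $q\{v>2d\}\le1/(2R)$. For every π with $v(\pi)\le2d$, taking expectations over $\pi'\sim q$,*
$$|w|\le2dR,\qquad\mathbb Ew^2\le2dR,\qquad\mathbb E|w|\le\sqrt{2d},\qquad\big\|\mathbb E[w\phi_{\pi'}]-\phi_\pi\big\|_2\le\sqrt{2d\beta}.$$

*Proof.* Define the continuous function
$$\psi(v)=\begin{cases}0,&v\le d,\\ R(v-d)/d,&d\le v\le2d,\\ 2dR/v,&v\ge2d.\end{cases}$$
The map $s\mapsto(\psi(v(\pi)))_\pi$ is continuous from $[0,R]^\Pi$ to itself. By Brouwer's theorem it has a fixed point $s$.

We have $\mathbb E[sv]=\mathrm{tr}(I-\beta\Sigma^{-1})\le d$. Since $s>0$ forces $v>d$, this gives $\mathbb Es\le1$. Since $sv=2dR$ on $\{v>2d\}$, it also gives $q\{v>2d\}\le1/(2R)$.

Now let $v(\pi)\le2d$. By Cauchy–Schwarz, $|w|\le\psi(v(\pi'))\sqrt{2d\,v(\pi')}\le2dR$. Next,
$$\mathbb E\big[s(\pi')(\phi_\pi^\top\Sigma^{-1}\phi_{\pi'})^2\big]=\phi_\pi^\top\Sigma^{-1}(\Sigma-\beta I)\Sigma^{-1}\phi_\pi\le2d .$$
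Together with $s\le R$, this bounds $\mathbb Ew^2$. Together with $\mathbb Es\le1$ and Cauchy–Schwarz, it bounds $\mathbb E|w|$. Finally, $\mathbb E[w\phi_{\pi'}]=\phi_\pi-\beta\Sigma^{-1}\phi_\pi$, and $\|\beta\Sigma^{-1}\phi_\pi\|_2^2\le\beta v(\pi)$. □

**Proof of Theorem 5.** If $K<d\ln|\Pi|$, the claim follows from $\mathrm{Regret}(K)\le HK$. Otherwise put
$$J=\Big\lfloor\log_2\sqrt{K/(d\ln|\Pi|)}\Big\rfloor,\qquad\beta=\frac1{2d^2K^2}.$$
On each trace, apply Lemma 12 at the levels $R=2^i$ for $i=0,\dots,J$. The fixed points are chosen as functions of $q$ and the trace alone. Call π *covered* if $v(\pi)\le2d$ at some level. In that case $w(\pi)$ is the weight $w(\pi,\pi')$ of the first such level, where $\pi'$ is the policy played. Otherwise $w(\pi)=0$. We verify the conditions of Lemma 8.

*Coverage and moments.* We may take $\eta_1=2^{-J-1}$, $\eta_3=0$ and $B=2d\,2^J$. The policies that use level $i$ have mass at most $2^{-i}$, since for $i\ge1$ they failed at level $i-1$. The pair $(\pi',\boldsymbol\xi)$ has probability $q(\pi')p_{\pi'}\le q(\pi')\bar p$. By Lemmas 12 and 7, we may take $B_2=2d(J+1)e^\lambda$.

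*Bias.* Expanding the product gives
$$p_\pi=\sum_{T\subseteq[n]}\ \prod_{h\in T}\big(P_h(u_h^\pi)-\underline p_h\big)\prod_{h\notin T}\underline p_h=\langle\vartheta,\phi_\pi\rangle+g_\pi .$$
Here $\langle\vartheta,\phi_\pi\rangle$ collects the terms with $|T|\le k$. The vector ϑ depends only on the trace, and its entries lie in $[0,\bar p]$. The remainder satisfies $0\le g_\pi\le\sum_{|T|>k}e_T$. For a covered π, Lemma 12 gives
$$\big|\mathbb E_{\pi'\sim q}[w(\pi,\pi')p_{\pi'}]-p_\pi\big|\le\frac{\bar p}K+(1+\sqrt{2d})\sum_{|T|>k}e_T .$$
By Lemma 7, we may take $\eta_2=e^\lambda/K+(1+\sqrt{2d})\tau_k(\lambda)$.

*Assembly.* With $\nu=1/B$, Lemma 8 gives
$$\frac{\mathrm{Regret}(K)}H\le2d\,2^J\ln|\Pi|+e^\lambda(J+2)2^{-J}K+2e^\lambda+2(1+\sqrt{2d})\tau_k(\lambda)K .$$
Substitute the value of $J$, and use $\lambda\le1$, $d\le(HN)^k$ and Eq. (1). □

## E PROOFS OF THE COROLLARIES

**Proof of Corollary 6.** *First upper bound.* In Theorem 5, take $k=\lfloor\ln K/(2\gamma\ln(HN))\rfloor$. Then $(HN)^{k/2}\le K^{1/(4\gamma)}$ and $\lambda^{k+1}\le K^{-1/2}$. The regret is
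$$O\big(HK^{1/2+1/(4\gamma)}\sqrt{\ln|\Pi|}\,\ln(2K)\big).$$

*Second upper bound.* In Theorem 1, take $k=\lceil2\ln(1/\alpha)/(\gamma\ln(HN))\rceil$. Apply Eq. (1) with $v=(HN)^{-\gamma/2}$. Then $v^k\le\alpha$, and $16\ell\lambda/v\le16\ell(HN)^{-\gamma/2}$ is bounded in terms of γ alone. Hence $\tau_k(16\ell\lambda)=O_\gamma(\alpha)$. Also $(2HN)^{52k}\le(HN)^{104}\alpha^{-208/\gamma}$. So
$$\mathrm{Regret}(K)=O_\gamma\big(\alpha HK+H(HN)^{104}\alpha^{-6-208/\gamma}\ln|\Pi|\big).$$
For $K\ge2$, choose $\alpha=K^{-\gamma/(7\gamma+208)}$.

*Lower bound.* Apply Theorem 4 with $\varepsilon=(2H)^{-1-\gamma}$, so that $\lambda=(HN)^{-\gamma}$. Fix $k\ge1$ and let $H\to\infty$. Then $D=\Theta(H^k)$ and $G=\Theta(H^{-\gamma k})$. At $K=\lfloor D/G^2\rfloor=\Theta(H^{(1+2\gamma)k})$, the regret is $\Omega(H^{(1+\gamma)k})$.

If ρ is attainable with constant $C$, it follows that $(1+\gamma)k\le2C+\rho(1+2\gamma)k$. Letting $k\to\infty$ gives
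$$\rho\ge\frac{1+\gamma}{1+2\gamma}=\frac12+\frac1{4\gamma+2}.\qquad\square$$

**Proof of Corollary 3.** (a) The lower bound follows from Theorem 2. For the upper bound, use Eq. (5) with $\alpha=\min\{1,\varepsilon H\}/4200$. Since $\lambda\ge1$, we have $\alpha\ge1/(4200N)$. The logarithm of the right side of Eq. (5) is then $O(\lambda\ln^2(HN))$.

(b) Suppose that $\gamma:=\min\{\gamma_1,\gamma_2\}-1$ is positive. Then $\lambda\le(HN)^{-\gamma}$, and Corollary 6 gives tractability.

Now suppose that $\min\{\gamma_1,\gamma_2\}<1$, and set $\varepsilon=H^{-\gamma_1}N^{-\gamma_2}$.

- If $\gamma_1<1$, take $N=4$. Then $\lambda=4^{1-\gamma_2}H^{1-\gamma_1}$.
- If $\gamma_2<1$, take $N=4\lceil H^{\gamma_1/(1-\gamma_2)}\rceil$. Then $\lambda\ge H$.

In either case, $N$ and $1/\varepsilon$ are polynomial in $H$, and $\min\{\lambda,H\}$ grows as a positive power of $H$. Theorem 2 then gives regret at least $K/\mathrm{poly}(H)$ at a value of $K$ that is superpolynomial in $H$. For every $\rho<1$, this eventually exceeds $C(HN\ln|\Pi|)^CK^\rho$. □
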